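# The Number of Blocks in Optimal Mergings of Group Covariates Based on Information Gain Ratio for Multiclass Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information gain ratio scores a group of categorical covariates through its cells, and is designed to penalize a large number of cells. We ask how many cells remain when they are merged, without restriction, so as to maximize this ratio. The number of classes $R\ge3$ is fixed, and exactly independent tables are excluded. Over all samples of size $n$, the largest number of blocks in an optimal merging has order $(\log n)^{(R-1)/2}/\log\log n$. If the class frequencies are bounded away from zero, the order is $(\log n)^{(R-2)/2}$. Over all finite distributions with optimal ratio at least $\lambda$, the corresponding orders as $\lambda\to0$ are $\lambda^{-(R-1)/2}$ and $\lambda^{-(R-2)/2}$. None of the bounds depends on the size of the group. As a consequence, an optimal merging can be found in quasipolynomial time.

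## 1. Introduction

Feature screening, introduced by Fan and Lv [1], ranks covariates by a marginal index and discards those of low rank. For multiclass responses, Ni and Fang [2] used the information gain, and He and Deng [3] extended this index to groups of covariates. Wang, Deng, and Yu [4] divided the information gain of a group by its entropy, which gives the gain ratio of Quinlan [5]. A group of $p_g$ covariates with $J$ levels or slices has $J^{p_g}$ cells, and the denominator is meant to charge for them. In [4] the cells are fixed in advance and a few values of $J$ are compared by simulation. It is natural to let the index choose its own cells, and to ask how many it keeps.

Quinlan [6] merged attribute values greedily by gain ratio. White and Liu [7] and Kononenko [8] studied by simulation how the ratio depends on the number of values. Elomaa and Rousu [9] showed that, for an ordered attribute, optimal cuts can be placed at boundary points. For concave impurities and a prescribed number of blocks, Burshtein et al. [10] showed that optimal blocks can be separated by hyperplanes. These results do not give the size of an optimal merging.

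Related questions arise in information theory. Maximizing the gain ratio amounts to locating the first transition of the deterministic information bottleneck of Strouse and Schwab [11]. Hirche and Winter [12] bounded the alphabet needed to approximate the ordinary bottleneck function, and Bhatt et al. [13] bounded the number of levels that retain a given fraction of the information. Both bounds concern approximation. Kartowsky and Tal [14] used packing in the simplex of posteriors to find two cells that are cheap to merge, and our first upper bound uses the same idea. We also use an analogue of the nearest-neighbour condition for entropy-constrained quantizers [15]. György et al. [16] studied when such quantizers have finitely many codewords. We know of no earlier result on the worst-case size of an exact gain ratio optimum among unrestricted mergings.

In this paper, we determine that size up to constant factors for every fixed $R\ge3$. Packing in the $(R-1)$-dimensional simplex gives the exponent $(R-1)/2$. The main step shows that, if no class is rare, the posteriors of the optimal blocks lie in a thin shell, so that one dimension is lost. Two constructions show that both exponents occur. For three classes and $n$ observations, the worst case has order $\sqrt{\log n}$ with balanced classes and $\log n/\log\log n$ in general.

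Section 2 gives the definitions and theorems. Section 3 works through an example, Section 4 concludes, and the Appendix contains the proofs.

## 2. Theory and Method

### 2.1. Information Gain Ratio and Mergings

Let $Y\in\{1,\dots,R\}$ have class probabilities $\pi=(\pi_1,\dots,\pi_R)$. Let $X$ record the cell of a group of categorical or sliced covariates. There are finitely many cells, and cells of probability zero are discarded. We assume throughout that $X$ and $Y$ are dependent. For a sample, all quantities refer to the empirical distribution. Logarithms are natural, $H$ is entropy, $h$ is binary entropy, and $D$ is Kullback–Leibler divergence.

A *merging* is any partition of the cells into $K\ge2$ blocks. We identify it with the variable $T$ that records the block. Write

$$w_j=P(T=j),\qquad \eta_j=P(Y\in\cdot\mid T=j),\qquad D_j=D(\eta_j\|\pi).$$

We call $\eta_j$ the *posterior* of block $j$. The information gain and the gain ratio are

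$$I(T)=\sum_jw_jD_j,\qquad IGR(Y|T)=\frac{I(T)}{H(T)}.$$

The index of [4] is $IGR(Y|X)$. Put

$$e^*=\max_T IGR(Y|T)\in(0,1],\qquad G_\lambda(T)=I(T)-\lambda H(T).$$

A merging is *optimal* if it attains $e^*$. For $\lambda=e^*$, every partition has $G_\lambda\le0$. Equality holds exactly for the optimal mergings and the one-block partition. Thus, the optimal mergings are the nontrivial minimizers of the objective $H(T)-\beta I(T)$ of [11] at its first transition, $\beta=1/e^*$.

### 2.2. Structure of an Optimal Merging

In this subsection, $T$ is optimal, $\lambda=e^*$, and all $\pi_r$ are positive. Square roots of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm.

**Proposition 1.** *For all blocks $i\ne j$,*

$$D_j\le\lambda\log(e/w_j),\tag{1}$$

$$\lambda\log(w_i/w_j)\le D(\eta_j\|\eta_i),\tag{2}$$

$$|\sqrt{\eta_i}-\sqrt{\eta_j}|^2\ge\lambda.\tag{3}$$

Define

$$M=\min\Big\{\frac1\lambda,\ \max_j\log\frac e{w_j}\Big\},\qquad \sigma=\max_j\Big\{\log\frac e{w_j}-\frac{D_j}\lambda\Big\}.$$

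Both are at least 1; for $\sigma$, this holds because the $w_j$-weighted mean of the terms is 1. By (1) and (3), the points $\sqrt{\eta_j/\lambda}$ are 1-separated and lie in an $(R-1)$-dimensional region of diameter $O(\sqrt M)$. The number $\sigma$ is the largest gap in (1). When it is small, the points cannot fill this region.

**Proposition 2.** *There is a constant $C$, depending only on $R$, such that*

$$K\le C\,\sigma^{1/2}M^{(R-2)/2}.$$

### 2.3. The Number of Blocks

Fix $R\ge3$. We consider two conditions.

(C1): $\pi_r\ge a$ for every $r$, where $a\in(0,1/R)$ is fixed.

(C2): The group has $J_g=J^{p_g}\ge2$ cells, each of probability at least $c_1/J_g$, where $c_1\in(0,1]$ is fixed.

Both are parts of condition (C1) in [4]. The notation $\asymp$ allows constants depending on $R$, and on $a$ and $c_1$ when the respective condition is imposed.

**Theorem 1.** *Let $\mathcal K(\lambda)$ be the largest number of blocks in an optimal merging, over all distributions with $e^*\ge\lambda$. Let $\mathcal K_a(\lambda)$ be the same maximum under (C1). As $\lambda\to0$,*

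$$\mathcal K(\lambda)\asymp\lambda^{-(R-1)/2},\qquad \mathcal K_a(\lambda)\asymp\lambda^{-(R-2)/2}.$$

**Theorem 2.** *Let $\mathcal N(n)$ be the largest number of blocks in an optimal merging, over all samples of size $n$ whose table is not exactly independent. Let $\mathcal N_a(n)$ be the same maximum when the class frequencies satisfy (C1). As $n\to\infty$,*

$$\mathcal N(n)\asymp\frac{(\log n)^{(R-1)/2}}{\log\log n},\qquad \mathcal N_a(n)\asymp(\log n)^{(R-2)/2}.$$

**Theorem 3.** *Under (C1) and (C2), every optimal merging has $O\big((p_g\log J)^{(R-2)/2}\big)$ blocks. For every large $J_g$, this order is attained by a group with equally likely cells, equally likely classes, and all conditional class probabilities in $[1/(2R),3/(2R)]$.*

Each lower bound is attained by a table whose optimal merging is unique, so ties play no role. Theorem 1 also applies to continuous groups of any dimension. Any finite slicing with gain ratio at least $\lambda$ can be merged into at most $\mathcal K(\lambda)$ blocks without lowering its ratio.

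**Corollary 1.** *For fixed $R\ge3$, an optimal merging of a sample of size $n$ can be found with*

$$\exp\{O((\log n)^{(R+1)/2}/\log\log n)\}$$

*arithmetic operations and comparisons of gain ratios. Under (C1), $\exp\{O((\log n)^{R/2})\}$ suffice.*

## 3. Numerical Studies

The following example shows that an optimal merging can have more blocks than there are classes. It is a small version of the construction in Lemma A.7. Take $R=3$ and $n=10008$, with four cells whose class counts are

$$1:(1000,0,4000),\quad 2:(0,1000,4000),\quad 3:(2,2,0),\quad 4:(1,1,2).$$

There are 14 mergings. Table 1 lists them up to the symmetry that exchanges cells 1 and 2.

**Table 1: Gain ratios of all mergings.**

| Blocks | $nI(T)$ | $nH(T)$ | Gain ratio |
|---|---|---|---|
| 1, 2, 3, 4 | 1393.62 | 7002.07 | **0.19903** |
| 1, 2, 34 | 1391.89 | 6996.52 | 0.19894 |
| 14, 2, 3 | 1386.20 | 6969.54 | 0.19889 |
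| 134, 2 | 1370.02 | 6937.01 | 0.19749 |
| 13, 2, 4 | 1375.52 | 6969.54 | 0.19736 |
| 13, 24 | 1368.11 | 6937.02 | 0.19722 |
| 124, 3 | 6.43 | 35.30 | 0.18222 |
| 12, 3, 4 | 7.32 | 70.60 | 0.10375 |
| 12, 34 | 5.60 | 65.05 | 0.08606 |
| 123, 4 | 0.89 | 35.30 | 0.02521 |

The unique optimum keeps all four cells. Each large cell lacks one of the two rarer classes, so adding a small cell to it loses much information. The two large cells together contain every class, but merging them loses almost the whole gain.

## 4. Conclusions

For a fixed number $R\ge3$ of classes, the gain ratio reduces a group of any size to polylogarithmically many blocks in the sample size. It does not reduce it to a bounded number. The worst-case exponent is $(R-2)/2$ for balanced classes and $(R-1)/2$ in general.

These results count blocks. In our constructions the additional blocks are rare and improve the index only slightly. Most blocks must be rare when there are many, since an optimal merging has bounded entropy (Lemma A.2). We have not optimized the constants, and the theorems do not cover growing $R$ or mergings restricted to intervals.

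## Appendix

The letters $c$ and $C$ denote positive constants that depend only on $R$, and on $a$ and $c_1$ when (C1) and (C2) are assumed. We use the standard facts

$$|\sqrt p-\sqrt q|^2\le D(p\|q),\qquad \|p-q\|_1^2\le2D(p\|q),\qquad I(T)=\min_q\sum_jw_jD(\eta_j\|q).$$

We also use $h(x)\le x\log(e/x)$ and

$$D(p\|q)=\sum_rf(p_r,q_r),\qquad f(x,y)=x\log(x/y)-x+y\ge0.$$

Suppose that a block $B$ is split by a variable $V$. By the chain rule, $I$ and $H$ increase by

$$\Delta I=P(B)\,I(V;Y\mid B),\qquad \Delta H=P(B)\,H(V\mid B).$$

**Lemma A.1** (Ordentlich and Polyanskiy [17, equation (2)]). *If $V$ takes two values and the conditional distributions of $Y$ are $p$ and $q$, then $I(V;Y)\le|\sqrt p-\sqrt q|^2H(V)$.*

*Proof of Proposition 1.* Let $T'$ separate block $j$ from all the others. Then $w_jD_j\le I(T')\le\lambda h(w_j)$, which gives (1).

Merging blocks $i$ and $j$ gives a partition with $G_\lambda\le0=G_\lambda(T)$. Hence the split that undoes this has $\Delta I\ge\lambda\Delta H$. Lemma A.1 gives (3). Moreover, $\Delta I\le w_jD(\eta_j\|\eta_i)$ and $\Delta H\ge w_j\log(1+w_i/w_j)$, which gives (2). ∎

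Through Lemma A.4, $T$ is optimal and $\lambda=e^*$. Put

$$\xi_{jr}=\sqrt{\eta_{jr}/\lambda},\qquad \mu_r=\pi_r/\lambda.$$

Then

$$|\xi_j-\sqrt\mu|^2\le D_j/\lambda\le\log(e/w_j).\tag{A.1}$$

The *leading class* of block $j$ is an index $b$ that maximizes $\eta_{jb}$. Its *address* is $z_j=(\lfloor\xi_{jr}\rfloor)_{r\ne b}\in\mathbb Z^{R-1}$.

**Lemma A.2.** *The following hold for every $R\ge2$.*

(a) *At most $C$ blocks share a leading class and an address.*

(b) *For $t\ge1$, at most $Ct^{(R-1)/2}$ blocks have $D_j\le\lambda t$.*

(c) *For each leading class, the addresses lie in a cube with at most $2\sqrt M+2$ lattice points per side. In particular, $K\le CM^{(R-1)/2}$.*

(d) *$H(T)\le C$.*

*Proof.* Let $i$ and $j$ share the leading class $b$ and an address. Since $|\xi_i|=|\xi_j|$,

$$|\xi_{ib}-\xi_{jb}|\le\sum_{r\ne b}|\xi_{ir}-\xi_{jr}|\,\frac{\xi_{ir}+\xi_{jr}}{\xi_{ib}+\xi_{jb}}\le R-1.$$

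These points therefore lie in a set of bounded diameter. They are 1-separated by (3), which proves (a). Parts (b) and (c) follow from (a), (A.1), and $0\le\xi_{jr}\le\lambda^{-1/2}$.

By (1), $w_j\log(1/w_j)\le\sqrt{w_j}\le\sqrt e\exp\{-D_j/(2\lambda)\}$. Summing over $j$ and using (b) gives (d). ∎

*Proof of Proposition 2.* Let block $i$ have a strictly positive posterior. By (2), (1), and the definition of $\sigma$,

$$D(\eta_j\|\eta_i)\ge\lambda\log(w_i/w_j)\ge D_j-D_i-\lambda\sigma.$$

Expanding the divergences gives

$$\sum_r(\eta_{jr}-\eta_{ir})\log\frac{\eta_{ir}}{\pi_r}\le\lambda\sigma\qquad\text{for every }j.\tag{A.2}$$

The *type* of a block $i$ consists of its leading class $b$ and a sign vector $s=(s_r)_{r\ne b}$. Here $s_r=1$ if $\eta_{ir}/\pi_r\ge\eta_{ib}/\pi_b$, and $s_r=-1$ otherwise.

We claim that $D_i\le\lambda\sigma$ whenever some block $j$ of the same type has $z_j=z_i+ts$ with $t\ge1+\sqrt\sigma$. In that case,

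$$s_r(\xi_{jr}-\xi_{ir})\ge\sqrt\sigma\qquad(r\ne b).$$

This shows that $\eta_{ir}>0$ when $s_r=-1$. When $s_r=1$, positivity follows from the definition of $s_r$. So (A.2) applies.

Put $\ell_r=\log(\eta_{ir}/\pi_r)-\log(\eta_{ib}/\pi_b)$, so that $s_r\ell_r=|\ell_r|$ and $\ell_b=0$. Since $\sum_r(\eta_{jr}-\eta_{ir})=0$, inequality (A.2) becomes

$$\sum_{r\ne b}|\xi_{jr}-\xi_{ir}|\,(\xi_{jr}+\xi_{ir})\,|\ell_r|\le\sigma.$$

The first two factors of each term are at least $\sqrt\sigma$. Hence $|\ell_r|\le1$ and $\sum_r\xi_{ir}|\ell_r|\le\sqrt\sigma$. From $\sum_r\pi_r=1$ we get $\eta_{ib}/\pi_b=\sum_r\eta_{ir}e^{-\ell_r}$. Therefore,

$$D_i=\sum_r\eta_{ir}\ell_r+\log\sum_r\eta_{ir}e^{-\ell_r}\le\sum_r\eta_{ir}(\ell_r+e^{-\ell_r}-1)\le\lambda\sum_r\xi_{ir}^2\ell_r^2\le\lambda\sigma.$$

This proves the claim.

Now fix a type. The cube in Lemma A.2(c) meets at most $CM^{(R-2)/2}$ lattice lines of direction $s$. By the claim, the blocks of this type with $D_i>\lambda\sigma$ occupy at most $2+\sqrt\sigma$ addresses on each line. There are at most $R2^{R-1}$ types. Lemma A.2(a) thus bounds the number of blocks with $D_i>\lambda\sigma$ by $C\sigma^{1/2}M^{(R-2)/2}$.

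By Lemma A.2(b,c), the other blocks number at most $C\min(\sigma,M)^{(R-1)/2}\le C\sigma^{1/2}M^{(R-2)/2}$. ∎

To bound $\sigma$, we rewrite (2). For every block $i$ with a strictly positive posterior and every $j$, including $j=i$,

$$\log\frac e{w_j}-\frac{D_j}\lambda\le\log\frac e{w_i}+\frac1\lambda\sum_r\eta_{jr}\log\frac{\pi_r}{\eta_{ir}}.\tag{A.3}$$

**Lemma A.3.** *Under (C1), $K\le CM^{(R-2)/2}$.*

*Proof.* If $\lambda$ exceeds any fixed constant, Lemma A.2(c) suffices. So assume that $\lambda$ is small.

Put $u_{ir}=\eta_{ir}/\pi_r-1$. Then $\sum_iw_iu_{ir}=0$ and $u_{ir}\le1/a$. By Pinsker's inequality and Lemma A.2(d),

$$\sum_iw_iu_{ir}^2\le2a^{-2}I(T)=2a^{-2}\lambda H(T)\le C\lambda.$$

Call $i$ *good* if $u_{ir}\ge-1/2$ for all $r$, and *bad* otherwise. The bad blocks have total probability at most $C\lambda\le1/2$. For good $i$, we have $\log(\pi_r/\eta_{ir})\le-u_{ir}+u_{ir}^2$. Consequently,

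$$\sum_{i\text{ good}}w_i\log\frac{\pi_r}{\eta_{ir}}\le\sum_{i\text{ bad}}w_iu_{ir}+\sum_iw_iu_{ir}^2\le C\lambda.$$

Multiply (A.3) by $w_i$ and sum over good $i$. This gives $\sigma/2\le1+H(T)+C\le C$. Proposition 2 completes the proof. ∎

**Lemma A.4.** *Let $R\ge3$, let $L$ be sufficiently large, and suppose that $\log(e/w_j)\le L$ for all $j$. Then, whatever the class probabilities,*

$$K\le CL^{(R-1)/2}/\log L.$$

*Proof.* If some class has probability zero, apply Lemma A.2(c) with fewer classes. So assume that all $\pi_r$ are positive.

Call class $r$ *rare* if $\mu_r<\sqrt L$. For such a class, put $\beta_r=\log(L/\mu_r)\ge\frac12\log L$. If $x\ge4L/\beta_r$, then

$$f(x,\mu_r)\ge x(\beta_r-\log\beta_r+\log4-1)\ge x\beta_r/2>L.$$

Since $f(\xi_{jr}^2,\mu_r)\le D_j/\lambda\le L$, it follows that

$$\xi_{jr}\le2\sqrt{L/\beta_r}\qquad\text{for every rare }r\text{ and every }j.\tag{A.4}$$

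If the leading class of a block is rare, all its coordinates are at most $C\sqrt{L/\log L}$. There are at most $C(L/\log L)^{(R-1)/2}$ such blocks, which is within the bound because $R\ge3$.

For the other blocks, every rare class is a coordinate of the address. Each address coordinate takes at most $C\sqrt L$ values by (A.1), and (A.4) improves this for rare classes. Thus, Lemma A.2(a) gives the required bound in two cases:

* Two classes are rare. Two coordinates then take at most $C\sqrt{L/\log L}$ values each.
* Some class has $\mu_r<\exp(-\log^2L)$. One coordinate then takes at most $C\sqrt L/\log L$ values.

In the remaining case, we can relabel so that

$$\mu_1\ge\exp(-\log^2L),\qquad \mu_r\ge\sqrt L\quad(r\ge2).$$

We show that $\sigma\le CL^{3/4}\log L$.

The blocks with $\eta_{i1}\ge(1-1/L)\pi_1$ satisfy $\sum w_i\eta_{i1}\ge\pi_1/L$. Fix one of them with $w_i\eta_{i1}\ge\pi_1/(LK)$. We have $K\le CL^{(R-1)/2}$, and (A.1) gives $\eta_{i1}/\pi_1\le(1+\sqrt{L/\mu_1})^2$. Therefore,

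$$\rho^2:=\log(e/w_i)\le C\log^2L,\qquad|\xi_i-\sqrt\mu|\le\rho.$$

In particular, $\eta_i$ is strictly positive for large $L$. Since $\sum_r(\xi_{ir}^2-\mu_r)=0$, the right side of (A.3) equals $\rho^2+\sum_rE_r$, where

$$E_r=\xi_{jr}^2\log(\mu_r/\xi_{ir}^2)+\xi_{ir}^2-\mu_r.$$

Suppose that $r$ is not rare, and put $u=\xi_{ir}^2/\mu_r-1$. Then $|u|\le3\rho/\sqrt{\mu_r}\le1/2$. Also, $|\xi_{jr}^2-\mu_r|\le2\sqrt{L\mu_r}+L$ by (A.1). Hence

$$\begin{aligned}E_r&=-(\xi_{jr}^2-\mu_r)\log(1+u)+\mu_r\{u-\log(1+u)\}\\&\le6\rho\,(2\sqrt L+L^{3/4})+9\rho^2.\end{aligned}$$

If class 1 is rare, then $\xi_{j1}^2\le4L$ and $\log(\mu_1/\xi_{i1}^2)\le2/L$. Hence $E_1\le8+2\rho L^{1/4}+\rho^2$.

These estimates prove the bound on $\sigma$. Proposition 2 now gives

$$K\le CL^{3/8}(\log L)^{1/2}L^{(R-2)/2},$$

which is smaller than required. ∎

We turn to the lower bounds.

**Lemma A.5.** *There is $\kappa=\kappa(R)$ with the following property. Suppose that $N\ge2$ equally likely cells have posteriors whose square roots are pairwise at distance at least $\kappa\sqrt\tau$. Then splitting their union into the $N$ cells has $\Delta I\ge2\tau\Delta H$.*

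*Proof.* Put $\delta=\kappa\sqrt\tau$. A ball of radius $t$ contains at most $(1+2t/\delta)^R$ of the square roots, and at most one if $t<\delta/2$. Hence a ball of radius $(\delta/6)(N/2)^{1/R}$ contains at most $N/2$ of them.

Centre this ball at $\sqrt{\bar\eta}$, where $\bar\eta$ is the mean posterior. Then

$$\frac1N\sum_jD(\eta_j\|\bar\eta)\ge\frac{\delta^2}{72}(N/2)^{2/R}.$$

The right side is at least $2\tau\log N$ for all $N\ge2$ if $\kappa$ is large enough. ∎

Call a table *$\gamma$-rigid* if, with $\lambda=IGR(Y|X)$, every merging $T\ne X$ has $G_\lambda(T)\le-\gamma<0$. Then $X$ is the unique optimal merging and $e^*=\lambda$.

**Lemma A.6.** *Let $R\ge3$, let $w>0$ be sufficiently small, and put $L=\log(1/w)$. There is a $cw^2$-rigid table with equally likely classes and $k+1$ cells, where $k\asymp L^{(R-2)/2}$. Of these cells, $k$ have probability $w$. All conditional class probabilities lie in $[1/(2R),3/(2R)]$, and $e^*\asymp1/L$.*

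*Proof.* Let $\pi$ be uniform, and put $D_0=1/(16R^2)$. Let $v$ be a unit vector with coordinate sum zero. The function $t\mapsto D(\pi+tv\|\pi)$ is strictly increasing on $[0,1/(2R)]$. By Pinsker's inequality, it takes the value $D_0$ at an interior point $t(v)$, which depends continuously on $v$.

Put $d(v)=t(v)v$. Choose a fixed cap of the $(R-2)$-dimensional sphere of directions, small enough that

$$\alpha\le R\langle d(v),d(v')\rangle\le3\alpha/2$$

on the cap, for some $\alpha>0$. We have $|d(v)-d(v')|\ge c|v-v'|$, and $|\sqrt p-\sqrt q|\ge|p-q|/2$ for probability vectors. So the cap supplies $k\asymp L^{(R-2)/2}$ vectors $d_1,\dots,d_k$ such that the points $\sqrt{\pi+d_j}$ are $\kappa\sqrt{D_0/L}$-separated.

Give cell $j$ probability $w$ and posterior $\pi+d_j$. Give cell 0 probability $1-kw$ and posterior $\pi-w\sum_jd_j/(1-kw)$. The class probabilities are then exactly $\pi$.

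Let $S\subseteq\{1,\dots,k\}$ have size $s\ge1$. Let $T_S$ keep the cells in $S$ as separate blocks and merge all others with cell 0. Since $D(\pi+z\|\pi)=\frac R2|z|^2+O(|z|^3)$,

$$I(T_S)=swD_0+\frac R2w^2\Big|\sum_{j\in S}d_j\Big|^2+O(k^3w^3),$$

$$H(T_S)=sw(L+1)-\frac12s^2w^2+O(k^3w^3).$$

Taking $s=k$ shows that $\lambda=IGR(Y|X)$ lies in $[D_0/(2L),D_0/L]$ for small $w$.

Put $Q_{ij}=R\langle d_i,d_j\rangle+\lambda$, which lies in $[\alpha,2\alpha]$. Write $Q(S,S')$ for the sum of $Q_{ij}$ over $S\times S'$. Then

$$G_\lambda(T_S)=sw\{D_0-\lambda(L+1)\}+\tfrac12w^2Q(S,S)+O(k^3w^3).$$

Subtract $(s/k)G_\lambda(X)=0$ to remove the linear term. For $1\le s<k$, this gives

$$\begin{aligned}G_\lambda(T_S)&=\frac{w^2}{2k}\big\{(k-s)Q(S,S)-2sQ(S,S^c)-sQ(S^c,S^c)\big\}+O(k^3w^3)\\&\le-\frac{\alpha w^2}{2k}\,s(k-s)^2+O(k^3w^3)\le-cw^2.\end{aligned}$$

The last step uses $s(k-s)^2\ge k/2$ and $k^3w\to0$.

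Finally, let $T$ be any merging, and let $S$ consist of the cells outside the block of cell 0. If $T\ne T_S$, then $T_S$ arises from $T$ by splitting blocks of small cells. These splits have total $\Delta H\ge w$, and $\Delta I\ge2\lambda\Delta H$ by Lemma A.5. Hence

$$G_\lambda(T)\le G_\lambda(T_S)-\lambda w\le-cw^2.\qquad∎$$

**Lemma A.7.** *Let $R\ge3$. There are constants $\varepsilon_0,C_0>0$ with the following property. Let $m\ge4$, $\rho\ge1$, and $\tau>0$ satisfy $m\tau\le\varepsilon_0$ and $\rho\sqrt\tau\le\varepsilon_0$. Then there is an integer $k\asymp m\rho^{R-3}$ such that, whenever $w>0$ satisfies*

$$kw\log(e/w)\le\tau/20,\qquad\log\frac1{kw}\ge C_0(m\log m+\rho^2),\tag{A.5}$$

*there is a $(\tau w/2)$-rigid table with $k+2$ cells. Each cell has probability at least $w$, and $|e^*-\tau|\le\tau/10$.*

*Proof.* Take $\varepsilon_0=1/(10R^2)$ and $q=(1-\tau)/(R-2)$. Two large cells $A$ and $B$ each have probability $(1-kw)/2$. Their posteriors are

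$$\eta_A=(\tau,0,q,\dots,q),\qquad\eta_B=(0,\tau,q,\dots,q).$$

Let $\pi^\circ=(\eta_A+\eta_B)/2$. Consider the probability vectors $p$ with

$$p_1,p_2\in[m\tau,2m\tau],\qquad|p_r-q|\le\rho\sqrt\tau\quad(3\le r<R).$$

The last coordinate satisfies $|p_R-q|\le4m\tau+R\rho\sqrt\tau<q$, so it is positive. In the coordinates $\sqrt{p_1},\dots,\sqrt{p_{R-1}}$, this set is a box. A grid of mesh $\kappa\sqrt\tau$ in the box has $k\asymp m\rho^{R-3}$ points. Use them as the posteriors $\eta_1,\dots,\eta_k$ of small cells of probability $w$.

For $r=1,2$, we have $f(\eta_{jr},\pi_r^\circ)\le2m\tau\log(4m)$. For $r\ge3$, use $f(x,y)\le(x-y)^2/y$. Together these give

$$D(\eta_j\|\pi^\circ)\le C\tau(m\log m+\rho^2).\tag{A.6}$$

Conditionally on $A\cup B$, the information gain is $\tau\log2$ and the entropy is $\log2$. The chain rule therefore gives

$$|G_\tau(X)|\le h(kw)+kw\log k\le kw\log(e/w)\le\tau/20.$$

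Since $H(X)\ge1/2$, the ratio $\lambda=IGR(Y|X)$ satisfies $|\lambda-\tau|\le\tau/10$. Now let $T\ne X$ be a merging.

*Case 1: $T$ separates $A$ from $B$.* Suppose that the block of $A$ also contains small cells of total probability $s>0$, and split them off together. Their share of the block is $\theta\le4kw\le e^{-3}$. Their conditional probability of class 2 is some $x\ge4\tau$, while $A$ contains no class 2. Thus,

$$\Delta I\ge sf(x,\theta x)\ge sx\{\log(1/\theta)-1\},\qquad\Delta H\le s\{\log(1/\theta)+1\}.$$

It follows that $\Delta I\ge2\tau\Delta H$. The same holds for $B$, using class 1.

Next, split each block of small cells into single cells. Lemma A.5 again gives $\Delta I\ge2\tau\Delta H$. We have now reached $X$, so

$$G_\lambda(T)\le-(2\tau-\lambda)\{H(X)-H(T)\}\le-\tau w/2.$$

*Case 2: $A$ and $B$ lie in one block.* The posterior $\eta_0$ of that block is coordinatewise at least $(1-kw)\pi^\circ$. By (A.5) and (A.6), with $C_0$ large,

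$$D(\eta_j\|\eta_0)\le D(\eta_j\|\pi^\circ)+2kw\le\frac\tau4\log\frac1{kw}.$$

Let $s\ge w$ be the probability outside that block. The variational formula for $I(T)$, evaluated at $\eta_0$, and the convexity of $D$ give

$$I(T)\le\frac{s\tau}4\log\frac1{kw}.$$

On the other hand, $H(T)\ge s\log\{1/(kw)\}\ge w$. Hence

$$G_\lambda(T)\le(\tau/4-\lambda)H(T)\le-\tau w/2.\qquad∎$$

**Lemma A.8.** *Let a $\gamma$-rigid table have $k\ge3$ cells, each of probability greater than $R/n$. Suppose that $kR\le n/2$ and $\gamma>8kR(\log n)/n$. Then some sample of size $n$ has a table within $1/n$ of it in each entry, with the same $k$ cells as its unique optimal merging.*

*Proof.* Round the entries up or down to multiples of $1/n$, preserving their sum. No cell becomes empty.

Two distributions on $N$ points at $\ell_1$ distance $\epsilon\le1/2$ have entropies differing by at most $\epsilon\log(N/\epsilon)$ [18, Theorem 17.3.3]. So each of $H(T)$, $H(Y)$, and $H(T,Y)$ changes by at most $\delta=kR(\log n)/n$. Hence $G_\lambda(T)$ changes by at most $4\delta$.

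Let primes refer to the rounded table, and let $\lambda'$ be its gain ratio. Then $|\lambda'-\lambda|H'(X)=|G'_\lambda(X)|\le4\delta$. For every merging $T\ne X$, we have $H'(T)\le H'(X)$, and so

$$G'_{\lambda'}(T)\le-\gamma+8\delta<0.$$

This also forces $\lambda'>0$. ∎

*Proof of Theorem 1.* Since $M\le1/e^*\le1/\lambda$, the upper bounds follow from Lemmas A.2(c) and A.3.

For the lower bound under (C1), use Lemma A.6 with $L=c/\lambda$. For the unrestricted lower bound, use Lemma A.7 with

$$\tau=2\lambda,\qquad m=\varepsilon_0/\tau,\qquad\rho=\varepsilon_0/\sqrt\tau,$$

and with $w$ small enough for (A.5). Then $e^*\ge\lambda$ and $k\asymp\lambda^{-(R-1)/2}$. ∎

*Proof of Theorem 2.* Every block has $w_j\ge1/n$. The upper bounds follow from Lemma A.3 and from Lemma A.4 with $L=\log(en)$.

For the lower bound under (C1), use Lemma A.6 with $w=n^{-1/3}$. The rigidity margin is $cn^{-2/3}$, so Lemma A.8 applies for large $n$. The rounded class frequencies tend to $1/R>a$.

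For the unrestricted lower bound, put $L=\log n$ and use Lemma A.7 with

$$\tau=1/L,\qquad w=n^{-1/2},\qquad m=\varepsilon L/\log L,\qquad\rho=\sqrt{\varepsilon L}.$$

Here $\varepsilon>0$ is a small constant. We have $m\log m+\rho^2\le2\varepsilon L$, so all hypotheses hold for large $n$. The table has $k\asymp L^{(R-1)/2}/\log L$ small cells and rigidity margin $1/(2\sqrt n\log n)$. Lemma A.8 again applies. ∎

*Proof of Theorem 3.* Under (C2), $M\le\log(eJ_g/c_1)$. Lemma A.3 gives the upper bound.

For the lower bound, take the table of Lemma A.6 with $w=1/J_g$, and let $\lambda$ be its gain ratio. Divide cell 0 into $J_g-k$ equally likely cells with the same posterior. A merging of the new table is a channel from the old table that is random only at cell 0. It is a mixture of deterministic maps, each of which has $G_\lambda\le0$.

Information gain is convex in the channel, and entropy is strictly concave in the output distribution. Hence $G_\lambda<0$ whenever cell 0 is divided between different blocks. Otherwise Lemma A.6 applies directly. The unique optimal merging therefore has $k+1\asymp(\log J_g)^{(R-2)/2}$ blocks. ∎

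*Proof of Corollary 1.* Let $K$ be the applicable upper bound of Theorem 2. There are at most $n$ occupied cells. Process them one at a time, listing all $K\times R$ count tables obtainable by assigning the cells seen so far to $K$ labels. Store one assignment for each table.

Each list has at most $(n+1)^{KR}$ entries. Among the final tables with at least two nonempty rows, choose one of largest gain ratio. The total work is $n^{O(K)}$. ∎

## References

[1] J. Fan and J. Lv, "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society: Series B*, vol. 70, pp. 849–911, 2008.

[2] L. Ni and F. Fang, "Entropy-based model-free feature screening for ultrahigh-dimensional multiclass classification," *Journal of Nonparametric Statistics*, vol. 28, pp. 515–530, 2016.

[3] H. He and G. Deng, "Grouped feature screening for ultra-high dimensional data for the classification model," *Journal of Statistical Computation and Simulation*, vol. 92, pp. 974–997, 2021.

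[4] Z. Wang, G. Deng, and J. Yu, "Group feature screening based on information gain ratio for ultrahigh-dimensional data," *Journal of Mathematics*, vol. 2022, Article ID 1600986, 2022.

[5] J. R. Quinlan, "Induction of decision trees," *Machine Learning*, vol. 1, pp. 81–106, 1986.

[6] J. R. Quinlan, *C4.5: Programs for Machine Learning*, Morgan Kaufmann, 1993.

[7] A. P. White and W. Z. Liu, "Bias in information-based measures in decision tree induction," *Machine Learning*, vol. 15, pp. 321–329, 1994.

[8] I. Kononenko, "On biases in estimating multi-valued attributes," in *Proceedings of IJCAI*, 1995.

[9] T. Elomaa and J. Rousu, "General and efficient multisplitting of numerical attributes," *Machine Learning*, vol. 36, pp. 201–244, 1999.

[10] D. Burshtein, V. Della Pietra, D. Kanevsky, and A. Nádas, "Minimum impurity partitions," *Annals of Statistics*, vol. 20, pp. 1637–1646, 1992.

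[11] D. J. Strouse and D. J. Schwab, "The deterministic information bottleneck," *Neural Computation*, vol. 29, pp. 1611–1630, 2017.

[12] C. Hirche and A. Winter, "An alphabet-size bound for the information bottleneck function," in *Proceedings of IEEE ISIT*, 2020; arXiv:2611.30697.

[13] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," *IEEE Transactions on Information Theory*, vol. 67, 2021.

[14] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," *IEEE Transactions on Information Theory*, vol. 65, 2019.

[15] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Entropy-constrained vector quantization," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 37, pp. 31–42, 1989.

[16] A. György, T. Linder, P. A. Chou, and B. J. Betts, "Do optimal entropy-constrained quantizers have a finite or infinite number of codewords?" *IEEE Transactions on Information Theory*, vol. 49, 2003.

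[17] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," *IEEE Transactions on Information Theory*, vol. 68, 2022; arXiv:2010.01987.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd edition, Wiley, 2006.
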